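\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\mathfrak c}
\DeclareMathOperator{\dist}{dist}
\usepackage{hyperref}

\title[Weak observability in arbitrary polygons]{Weak Observability for the Wave Equation in Arbitrary Polygons: a Power Law between Time and Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Dirichlet wave equation in a planar polygon, observed on an arbitrary nonempty open subset, or through the normal derivative on an arbitrary segment of a side. Nothing is assumed about the angles or the billiard flow. We prove that, for every sufficiently large time $T$, a state of mean frequency $\lambda$ is observed at a cost of at most $C\exp\big(C\lambda/\min(T,\lambda)^{\kappa}\big)$, where $\kappa>0$ depends only on the number of vertices. The exponential rate of the cost therefore decays like a power of the observation time. Our exponent is very small; in a square it cannot exceed $1$. As applications, we obtain lower bounds $c\,e^{-C\lambda^{1-\kappa}}$ for all normalized eigenfunctions on any given open set, and a power improvement of the logarithmic decay rate for waves damped on any open set. The proof uses a Hardy space argument at the vertices, an averaging lemma on flat surfaces, and orthogonal projections on spaces of polynomials in the transverse momentum.
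\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^2$ be a polygon with $n$ vertices, that is, a bounded connected open set whose boundary is a finite union of disjoint simple closed polygonal lines. Let $A_0=-\Delta$ be the Dirichlet Laplacian in $H=L^2(\Omega)$, and let $(\phi_k)_{k\ge1}$ be an orthonormal basis with $A_0\phi_k=\lambda_k^2\phi_k$, $\lambda_k>0$. We consider the observation system
\begin{equation}\label{wave}
\left\{\begin{array}{l}
\ddot u(t)+A_0u(t)=0,\\
y(t)=C_0u(t),\\
(u(0),\dot u(0))=z_0.
\end{array}\right.
\end{equation}
The operator $C_0\in\mathcal L(D(A_0),Y)$ is of one of two types.

\smallskip
\noindent\textbf{Interior observation:} $C_0u=u|_\omega$ and $Y=L^2(\omega)$, where $\omega\subset\Omega$ is open and nonempty.

\noindent\textbf{Boundary observation:} $C_0u$ is the normal derivative of $u$ on $\Gamma$ and $Y=L^2(\Gamma)$, where $\Gamma\subset\partial\Omega$ is a nonempty open segment whose closure contains no vertex.
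\smallskip

In the energy space $X=H_0^1(\Omega)\times L^2(\Omega)$, the state $(u,\dot u)$ equals $e^{itA}z_0$, where
\[
A=-i\begin{pmatrix}0&I\\-A_0&0\end{pmatrix},\qquad D(A)=D(A_0)\times H^1_0(\Omega).
\]
The eigenvalues of $A$ are $\mu_k=\operatorname{sign}(k)\lambda_{|k|}$, $k\in\mathbb Z^*$. We use the following notion of Ammari and Triki \cite{AT}, in the form given for waves by Charaf and Triki \cite{CT}.

\begin{definition}
The frequency of $z_0\in D(A)\setminus\{0\}$ is $\lambda_{|A|}(z_0)=\langle|A|z_0,z_0\rangle_X/\|z_0\|_X^2$. System \eqref{wave} is \emph{weakly observable} with a positive non-decreasing function $\mathtt T$ and a positive non-increasing function $\Psi$ if, for all such $z_0$,
\[
\Psi(\lambda)\|z_0\|_X^2\le\int_0^{\mathtt T(\lambda)}\|C_0u(t)\|_Y^2\,dt,\qquad\lambda=\lambda_{|A|}(z_0).
\]
\end{definition}

The basic question is how much the cost $1/\Psi$ can be lowered by observing for longer. In a smooth domain, both time and cost are bounded under the geometric control condition \cite{BLR}. Without this condition, a fixed large time gives a cost $e^{C\lambda}$, by the work of Lebeau \cite{Le1} in the analytic case and of Laurent and L\'eautaud \cite{LL} in the smooth case. In general, more time does not help. In a disc observed away from its boundary, whispering gallery modes force a cost of at least $T^{-1}e^{c\lambda}$. The dependence of the exponential rate on $T$ was studied for surfaces of revolution in \cite{Al}.

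Charaf and Triki \cite{CT} derive weak observability from a resolvent estimate for $A_0$. For a rectangle observed on a whole side, they obtain a time and a cost of order $\lambda^2$. In a general polygon, eigenfunctions and Schr\"odinger waves are controlled by any neighborhood of \emph{all} the vertices \cite{HHM,CGM,QD}. In a rational polygon, a density one subsequence of eigenfunctions equidistributes \cite{MR}. These results do not cover all states and an arbitrary observation region. Such a region may miss periodic trajectories, as well as the vertices where waves are diffracted.

Our objective is to show that in every polygon the exponential rate of the cost decays like a power of the time.

\begin{theorem}\label{main}
There exists $\kappa\in(0,1)$, depending only on $n$, with the following property. For every polygon $\Omega$ with $n$ vertices and every interior or boundary observation $C_0$, there are $C,T_0>0$ such that
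\begin{equation}\label{obs}
\|z_0\|_X^2\le C\exp\Big(\frac{C\lambda}{\min(T,\lambda)^{\kappa}}\Big)\int_0^T\|C_0u(t)\|_Y^2\,dt,\qquad\lambda=\lambda_{|A|}(z_0),
\end{equation}
for all $T\ge T_0$ and all $z_0\in D(A)\setminus\{0\}$.
\end{theorem}

\begin{remark}
For each small $\alpha>0$, the cost $C_\alpha e^{\alpha\lambda}$ is thus reached in the time $C\alpha^{-1/\kappa}$, which does not depend on the state. The time $\max(T_0,\lambda)$ gives the cost $Ce^{C\lambda^{1-\kappa}}$. To our knowledge, no power saving of either kind was available for general polygons. Our $\kappa$ is exponentially small in $n$, and we determine neither its optimal value nor the optimal $T_0$. Proposition \ref{square} shows that a decay of the rate faster than $1/T$ is impossible in a square.
\end{remark}

The proof considers a wave packet that is exponentially small near one point. We first show that diffraction is negligible at a vertex as soon as one straight line touching that vertex is observed on both sides. A recurrence argument produces such lines for one vertex after another. Waves can then be followed along paths that are only approximately straight, and an averaging lemma shows that such paths reach the observed point in all but very few directions. Finally, a polynomial filter isolates one of the remaining directions so sharply that smallness propagates across it.

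Several tools have known antecedents. The Bessel expansion on a cone is classical in diffraction theory \cite{ChT}. The angular Fourier identity in Lemma \ref{paths} is that of Guillemin and Kazhdan \cite{GK}. It was used on flat surfaces with cone points by Forni and Moll \cite{FM}, and the resulting inequality is of velocity averaging type \cite{GLPS}. The filter is modeled on Gauss quadrature. We use no ergodicity theorem, and in particular not the recent one for irrational triangles \cite{O}.

Section \ref{sec2} reduces Theorem \ref{main} to a stationary inequality for packets, which is proved in Section \ref{sec3}. Section \ref{sec4} contains the applications and the example of the square. Four local lemmas are proved in the Appendix.

\section{A frequency domain test for the system \eqref{wave}}\label{sec2}

We replace the scalar frequency in the Hautus test by an operator close to a scalar. This operator need not be normal.

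\begin{definition}
Let $\mathcal H$ be a complex Hilbert space with norm $|\cdot|$, and let $\Lambda\in\mathcal L(\mathcal H)$ satisfy $\|\Lambda-\lambda\|\le\eps\lambda$. A \emph{$(\lambda,\eps)$-packet} is a finite sum $u=\sum_k\phi_kh_k$ with $h_k\in\mathcal H$ and $\Lambda h_k=\lambda_kh_k$. In particular $(\Delta+\Lambda^2)u=0$.
\end{definition}

\begin{theorem}\label{packet}
There exist an integer $N=N(n)$ and $\alpha_0=\alpha_0(\Omega,C_0)>0$ such that, for $0<\alpha\le\alpha_0$, $\eps=\alpha^N$ and $\lambda\ge\eps^{-2}$, every $(\lambda,\eps)$-packet satisfies
\[
\|u\|_{L^2}\le e^{\alpha\lambda}\|C_0u\|_{L^2}.
\]
\end{theorem}

We shall use the standard bounds
\begin{equation}\label{std}
\#\{k:\lambda_k\le\mu\}\le C\mu^2,\qquad\sup|\phi_k|\le C\lambda_k,\qquad\|C_0\phi_k\|_Y\le C\lambda_k^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main} from Theorem \ref{packet}]
Translate time so that the observation interval is $(-T/2,T/2)$, and let $O$ be the $L^2$ norm of $C_0u$ on it. Write $u(t)=\sum_{k\in\mathbb Z^*}b_ke^{i\mu_kt}\phi_{|k|}$, so that $\|z_0\|_X^2=2\sum\mu_k^2|b_k|^2$. If $f\in L^2(\R)$ is entire of exponential type at most $T/2$, the Paley--Wiener theorem gives
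\begin{equation}\label{PW}
\Big\|\sum_kf(\mu_k)b_kC_0\phi_{|k|}\Big\|_Y\le\|f\|_{L^2}\,O.
\end{equation}

Set $\kappa=1/(2N)$. Let $\mu,T\ge\mu_*$, where $\mu_*$ is a large integer, and put
\[
\alpha=\min(T,\mu)^{-\kappa},\quad\eps=\alpha^N,\quad h=\frac{\eps\mu}2,\quad m=\lceil6\alpha\mu\rceil,\quad\tau_k=\frac{\mu_k-\mu}h,\quad F(\tau)=\Big(\frac{\sin e\tau}{e\tau}\Big)^m.
\]
Consider the $\ell^2$-valued function $w=(w_j)_{j\ge0}$ given by
\[
w_j=2^{-j}\sum_{|\tau_k|\le1}\tau_k^jF(\tau_k)b_k\phi_k.
\]
It is a $(\mu,\eps)$-packet with $\Lambda=\mu+2hB$, where $B$ is the backward shift. Also $\mu\ge\eps^{-2}$.

For $j\le m/2$, the filter $\tau^jF(\tau)$ is bounded by $e^{-m}|\tau|^{-m/2}$ for $|\tau|\ge1$. As a function of the frequency it has type $em/h\le T/2$. Hence \eqref{std} and \eqref{PW} give
$\|C_0w_j\|\le C2^{-j}\mu^C(O+e^{-m}\|z_0\|_X)$.
For $j>m/2$ we simply use $\|C_0w_j\|\le C2^{-j}\mu^C\|z_0\|_X$. Since $\sqrt m/h\le6\sqrt\alpha$, we have $F(\tau_k)\ge1/2$ when $|\mu_k-\mu|\le1$. Theorem \ref{packet} therefore yields
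\begin{equation}\label{window}
\|\mathbf 1_{[\mu-1,\mu+1]}(A)z_0\|_X\le C\mu^C\big(e^{\alpha\mu}O+e^{-\alpha\mu}\|z_0\|_X\big).
\end{equation}
The same holds around $-\mu$. As $\alpha\mu\ge\mu^{1-\kappa}$, we can fix $\mu_*$ so that the last terms, summed over both signs and all integers $\mu\ge\mu_*$, total at most $\|z_0\|_X/4$.

Now let $\mu$ be one of the finitely many eigenvalues in $[-\mu_*,\mu_*]$. By analytic unique continuation, $C_0$ is injective on each eigenspace of $A_0$. Applying \eqref{PW} with $f(\mu+\tau)=\big(\sin(T\tau/20)/(T\tau/20)\big)^{10}$, we get
\[
\|\mathbf 1_{\{\mu\}}(A)z_0\|_X\le CO+CT^{-10}\|z_0\|_X.
\]
For $T\ge T_0$ these remainders also total at most $\|z_0\|_X/4$.

Finally, Markov's inequality gives $\|\mathbf 1_{[-2\lambda,2\lambda]}(A)z_0\|_X\ge2^{-1/2}\|z_0\|_X$. Summing the above estimates over this interval and absorbing the remainders proves \eqref{obs}.
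\end{proof}

\section{Observability of packets in a polygon}\label{sec3}

We prove Theorem \ref{packet} by contradiction. Throughout this section and the Appendix, $u$ is a packet with $\|u\|=1$ and $\|C_0u\|\le e^{-\alpha\lambda}$.

\subsection{Notation and local estimates}
Let $S$ be the double of $\Omega$. It is a closed oriented flat surface whose set $\Sigma$ of cone points consists of the vertices. We extend $u$ oddly to $S$. Fix a point $x_*$ of $\omega$ or of $\Gamma$. A dilation only changes the constants, so we may assume that the discs of radius $1000$ about the points of $\Sigma\cup\{x_*\}$ are disjoint and are exact cones. A path $c$ in $S\setminus\Sigma$ has a development $\hat c$ in the plane, obtained by continuing a flat chart along it.

A \emph{scale} is a number comparable to $\alpha^m$, where $m\ge0$ is bounded in terms of $n$ and does not depend on $N$. Finitely many scales occur. At the end, $N$ is chosen so that $\eps^{1/4}$ is smaller than all of them, and then $\alpha_0$ is chosen small. Constants $c,C$ may depend on $\Omega$ and $C_0$. We write
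\[
a\lesssim b\qquad\text{for}\qquad a\le e^{C\sqrt\eps\,\lambda}\,b.
\]
If $\sigma$ is a scale, then $\lambda^C$, $e^{1/\sigma}$ and $e^{\eps\lambda/\sigma}$ are $\lesssim1$, whereas $e^{-\sigma\lambda}$ is much smaller than any quantity $\gtrsim1$. By \eqref{std}, $|u|\lesssim1$.

A \emph{solution} is an $\mathcal H$-valued function $v$ on a planar open set with $(\Delta+\Lambda^2)v=0$. Interior elliptic estimates and their iteration give
\begin{equation}\label{ell}
|v(x)|\le C\lambda\|v\|_{L^2(B(x,1/\lambda))},\qquad|\partial^\gamma v(x)|\le C^j\Big(\lambda+\frac jr\Big)^j\sup_{B(x,r)}|v|,\quad j=|\gamma|.
\end{equation}

\begin{lemma}\label{small}
We have $|u|\lesssim e^{-\alpha^2\lambda}$ on $B(x_*,\alpha^2)$.
\end{lemma}

Fix a radial cutoff $0\le\chi\le1$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,3/4)$. For scales $a,r\le1$ put
\[
G_{a,r}(y)=\chi(y/r)e^{-a\lambda|y|^2/2},\qquad\mathcal F_{a,r}v(q,\xi)=\int G_{a,r}(y)e^{-i\lambda\xi\cdot y}v(q+y)\,dy.
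\]

\begin{lemma}\label{transport}
Let $1/2\le|\xi|\le2$. Let $q_0,\dots,q_m$ lie, in any order, on a line parallel to $\xi$, with $|q_i-q_0|\le L$, where $m$ and $L$ are bounded by the inverse of a scale. For $i<m$, let $v_i$ be a solution bounded by $M$ on the $r$-neighborhood of $[q_i,q_{i+1}]$, and put $v_m=0$. If $|v_i-v_{i-1}|\le\gamma$ on $B(q_i,r)$ for $1\le i\le m$, then
\[
|\mathcal F_{a,r}v_0(q_0,\xi)|\lesssim\gamma+M\exp\Big(-\frac{ar^2\lambda}{8(1+4a^2L^2)}\Big).
\]
\end{lemma}

\begin{lemma}\label{gauss}
Let $v$ be a solution on $B(0,r)$, let $a$ be small, and put $g=G_{a,r}v$ and $D=-i\lambda^{-1}\partial_{y_2}$. Then
\[
\|(1+\lambda^{-2}\Delta)g\|+\|Dg-G_{a,r}Dv\|\le Ca\|g\|+R,\qquad R\lesssim e^{-ar^2\lambda/8}\sup|v|.
\]
\end{lemma}

These three lemmas are proved in the Appendix.

\subsection{Almost straight paths}
The next lemma is purely geometric. Its essential feature is that the number of exceptional arcs does not grow with $L$.

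\begin{lemma}\label{paths}
Let $0<\delta<1$ and $L\ge2/\delta$, and let $B(x,\delta)\subset S\setminus\Sigma$ be an embedded flat disc. There are at most $C\delta^{-6}$ arcs of directions at $x$, each of length $2/L$, such that the following holds for every unit vector $e$ outside them. Some polygonal path in $S\setminus\Sigma$ joins $x$ to $x_*$, has length at most $L$, has at most $CL^3$ sides, each of length at most $L^{-2}$, and has its development within $\delta$ of the line $\R e$.
\end{lemma}

\begin{proof}
Remove from $S$ the open discs of radius $L^{-2}$ about $\Sigma$, and call the result $S'$. For a unit vector $(x',e)$ over $S'$, define
\[
d(x',e)=\inf_c\int\big(L^{-2}(\dot c\cdot e)^2+(\dot c\cdot e^\perp)^2\big)^{1/2}dt.
\]
Here $c$ joins $x'$ to $x_*$ in $S'$, and $e$ is transported in parallel along $c$. Let $\nabla$ be the gradient in a flat chart with $e$ held fixed. The definition gives
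\begin{equation}\label{dprop}
d\le C,\qquad|\nabla d|\le1,\qquad|e\cdot\nabla d|\le L^{-1},\qquad d(x',e')\le2d(x',e)\ \text{ if }|e-e'|\le L^{-1}.
\end{equation}
Put $F=(d-\delta/16)_+^2$, and let $m$ be its integral over the unit tangent bundle of $S'$. Then
\[
\|e\cdot\nabla F\|_{L^2}\|\nabla F\|_{L^2}\le Cm/L.
\]

In a flat complex chart write $e=e^{i\theta}$ and $F=\sum F_ke^{ik\theta}$, so that
$(e\cdot\nabla F)_k=\partial F_{k-1}+\bar\partial F_{k+1}$.
A change of chart multiplies $F_k$ by a constant of modulus one. The form $F_k\,d\overline{F_k}$ is thus globally defined, and Stokes' theorem gives
\[
\sum_k\big|\|\partial F_k\|^2-\|\bar\partial F_k\|^2\big|\le C\operatorname{length}(\partial S')\le CL^{-2}.
\]
Moreover,
\[
\|\partial F_{k-1}\|^2-\|\bar\partial F_{k+1}\|^2\le\|(e\cdot\nabla F)_k\|\big(\|\partial F_{k-1}\|+\|\bar\partial F_{k+1}\|\big).
\]
Summing over odd $k\ge1$, and recalling that $F_0$ is real, we obtain $\|\nabla F_0\|^2\le C(m/L+L^{-2})$.

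The function $F_0$ vanishes on $B(x_*,\delta/16)$, and the Poincar\'e constant of $S'$ is bounded independently of $L$. Therefore $m^2\le C\delta^{-2}(m/L+L^{-2})$, so $m\le C\delta^{-2}/L$.

If $d(x,e)\ge\delta/2$, then \eqref{dprop} gives $F\ge c\delta^2$ on $B(x,\delta/8)\times\{|e'-e|\le1/L\}$. This set contributes at least $c\delta^4/L$ to $m$. Such directions are therefore covered by $C\delta^{-6}$ arcs of length $2/L$. Any other direction admits a path in $S'$ of length at most $L$ and transverse deviation less than $\delta$. It remains to inscribe in this path a polygon with sides of length comparable to $L^{-2}/2$.
\end{proof}

\subsection{Removal of the vertices}
Near $p\in\Sigma$ we use polar coordinates $(t,\theta)$, with $\theta\in\R$, on the universal cover of the punctured cone.

\begin{definition}
Let $\rho$ be a scale. The vertex $p$ is \emph{$\rho$-removable} if, for every $\theta_0$, there is a solution $w$ on the planar disc $B(0,\rho)$ such that
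\[
|u(t,\theta)-w(te^{i\theta})|\lesssim e^{-\rho\lambda}\qquad\text{for }t<\rho,\ |\theta-\theta_0|\le4\pi.
\]
\end{definition}

This property persists when $\rho$ decreases. For $x\in S\setminus\Sigma$, let $u_x=u\circ\exp_x$. It is a solution on the unit disc of $T_xS$, except possibly on one half-line behind a vertex. Define a solution $v_x$ on $B(0,\rho/2)$ as follows. If no vertex is within $\rho/2$ of $x$, take $v_x=u_x$. If a $\rho$-removable vertex is within $\rho/2$, take for $v_x$ the corresponding $w$.

Suppose that $x$ and $x'$ are joined by a segment of length at most $\rho/8$. In a common development, $u_x(y)=u_{x'}(y)$ unless the triangle $\hat x\hat x'y$ contains a vertex. In that case they are values of $u$ at polar angles differing by $2\pi$. Hence
\begin{equation}\label{compat}
|v_x-v_{x'}|\lesssim e^{-\rho\lambda}\qquad\text{where both are defined.}
\end{equation}

The following criterion is proved in the Appendix.

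\begin{lemma}\label{hardy}
Let $p\in\Sigma$, let $r\le\alpha$ and $\sigma\le r^3$ be scales, and let $I$ be an interval of length $\sigma$. Assume that
\[
|\mathcal F_{1,r}u_x(0,\pm e_x)|\lesssim e^{-\sigma\lambda}\qquad\text{for }x=(t,\theta),\quad10\le t\le11,\quad\theta\in I\cup(I+\pi),
\]
where $e_x$ is the radial unit vector. Then $p$ is $\sigma^3$-removable.
\end{lemma}

\begin{proposition}\label{removal}
There is a scale $\rho_*\le\alpha^2$ such that every vertex is $\rho_*$-removable.
\end{proposition}

\begin{proof}
Let $\rho\le\alpha^2$ be a scale, and let $\Sigma'\subset\Sigma$ be a nonempty set outside which all vertices are $\rho$-removable. We show that some point of $\Sigma'$ is $\rho^m$-removable, with $m$ an absolute constant. Starting from $\Sigma'=\Sigma$ and iterating $n$ times proves the proposition.

Say that a polygonal path $c$ and a line $\ell$ in the plane of its development have \emph{clearance} $r$ if:
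\begin{enumerate}
\item the length and the number of sides of $c$ are at most $1/r$;
\item $\hat c$ stays within $\rho/20-r$ of $\ell$;
\item whenever a point $x$ of $c$ is within $\rho$ of a point of $\Sigma'$, developed at $P$, both $\hat x$ and $\ell$ lie on the same side of the parallel to $\ell$ through $P$, at distance at least $r$ from it.
\end{enumerate}
If $\hat c$ starts on $\ell$, then translating $\ell$ by at most $r^3$, and rotating it by at most $r^3$ about the initial point, leaves clearance $r/2$.

Suppose that such a path joins $x$ to $x_*$, that $\hat x\in\ell$, that $r$ is a scale, and that $e$ is a unit vector along $\ell$. Then
\begin{equation}\label{dark}
|\mathcal F_{1,r}u_x(0,\pm e)|\lesssim e^{-cr^4\lambda}.
\end{equation}
Indeed, subdivide the path at points $x_i$ into sides shorter than $\rho/20$, and let $q_i$ be the projection of $\hat x_i$ on $\ell$. Use the solutions $v_{x_i}$, replaced by $u_{x_i}$ near $\Sigma'$. By (3), the points of $\Sigma'$ cause no singularity and no mismatch within distance $r$ of $\ell$. So \eqref{dark} follows from \eqref{compat} and Lemmas \ref{small} and \ref{transport}.

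We call the ray of angle $\theta$ at a vertex \emph{$r$-observed} if some path from the point $(1,\theta)$ to $x_*$ has clearance $r$ with the line carrying that ray.

\smallskip
\noindent\emph{Step 1: one observed ray.}
Put $\delta=\rho/1000$ and $L=\rho^{-7}$. Apply Lemma \ref{paths}, with radius $c\delta$, at a point at distance $\delta$ from $\Sigma'$. The exceptional arcs do not cover the circle. After reversal we get a path from $x_*$ to that point, whose development stays within $\delta$ of a horizontal axis and ends on it.

A \emph{visit} is a maximal subpath that stays within distance $2$ of a point of $\Sigma'$ and reaches distance $1$. There are at most $L$ visits. During the $i$th, the vertex develops at a fixed point $P_i$ of height $b_i$, and $|b_i|\le\delta$ for the last visit. Put $h_0=10\delta$ and $h_i=\min(h_{i-1},|b_i|)$. There is a first index $i$ with $h_i\le h_{i-1}-\delta/L$. For this index,
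\[
|b_j|\ge\max\big(9\delta,\ |b_i|+\delta/L\big)\quad(j<i),\qquad|b_i|\le10\delta.
\]
Let $\ell$ be the horizontal line through $P_i$. Stop the path when it first reaches distance $1$ in the $i$th visit, and join it to the nearby point of $\ell$ at distance $1$ from $P_i$. This shows that some ray at some $p\in\Sigma'$ is $r$-observed, with $r=\rho^{22}$.

\smallskip
\noindent\emph{Step 2: two opposite observed rays.}
Let $z_*$ be the unit vector on that ray at distance $1$ from $p$, pointing towards $p$. Put $\sigma=r^4$ and $\eta=\sigma^7$. The set $W$ of unit vectors within $\sigma$ of $z_*$, in position and angle, has Liouville measure comparable to $\sigma^3$. By Kac's lemma for the time $3$ map, at least half of $W$ returns to $W$ at a time in $[3,C\sigma^{-3}]$.

A trajectory that comes within $\eta$ of $\Sigma$ spends a time at least $\eta$ within $2\eta$ of $\Sigma$. By invariance of the measure, the vectors that do so before the time $C\sigma^{-3}$ have measure at most $C\eta\sigma^{-3}=C\sigma^4$. There is therefore a geodesic from $W$ to $W$, of length $\tau\in[3,C\sigma^{-3}]$, that stays at distance at least $\eta$ from $\Sigma$.

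Develop it onto $[0,\tau]\times\{0\}$. The points of $\Sigma'$ that it passes within $2\rho$ develop at points $(t_i,b_i)$ with
\[
|b_i|\ge\eta,\qquad\tfrac34\le t_i\le\tau-\tfrac34,\qquad|t_i-t_j|\ge1\quad(i\ne j).
\]
The first satisfies $|b_1|\le3\sigma$, and we may assume $b_1>0$. The concave function
\[
m\longmapsto\min_{b_i>0}(b_i-mt_i),\qquad|m|\le\eta/(4\tau),
\]
has at most $\tau$ affine pieces. Hence a single index $i$ gives the minimum on an interval of length $\eta/(2\tau^2)$. Let $\ell$ be the line through $(t_i,b_i)$ whose slope is the midpoint of this interval. Every other point with $b_j>0$ lies at least $\eta/(4\tau^2)$ above $\ell$. Over $[0,\tau]$, the height of $\ell$ is between $3\eta/4$ and $4\sigma$.

Let $p'\in\Sigma'$ be the vertex developed at $(t_i,b_i)$. The two halves of $\ell$ are rays at $p'$, with angles $\theta_0$ and $\theta_0+\pi$. From the point at distance $1$ on either ray, move along it to distance $1/2$, and step down to the geodesic. Follow the geodesic away from $p'$ to its endpoint in $W$, move to the base point of $z_*$, and follow the path of Step 1. At this last junction, $\ell$ differs from the line of Step 1 by $O(\sigma)\le r^3$ in position and angle. Both rays are thus $r_1$-observed, with $r_1=\sigma^{14}$.

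By the stability of clearance, \eqref{dark} holds with $r_1/2$ at all points $(t,\theta)$ with $10\le t\le11$ and $\theta$ within $r_1^4$ of $\theta_0$ or $\theta_0+\pi$. Lemma \ref{hardy} shows that $p'$ is $r_1^{15}$-removable.
\end{proof}

\subsection{Proof of Theorem \ref{packet}}
Let $\rho_*$ be given by Proposition \ref{removal}. The solutions $v_x$ are now defined on $B(0,\rho_*/2)$ for every $x\in S\setminus\Sigma$. Put $\rho=\rho_*^2$, $r=100\rho$ and $M=\rho^{-10}$.

\smallskip
\noindent\emph{Step 1: frames and scales.}
Triangulate $\Omega$ by diagonals and double the triangulation. It has $l\le6n$ edges. Subdivide it regularly into $O(\rho^{-2})$ triangles of diameter at most $\rho$, called \emph{cells}.

A \emph{frame} $z$ is a cell together with a unit vector. It defines oriented Euclidean coordinates centered at the barycenter $x$, with the vector along the first axis. Let $v_z$ denote $v_x$ in these coordinates. A \emph{chain} is a sequence of frames in successively adjacent cells, with parallel vectors. For consecutive frames whose barycenters differ by $q$, \eqref{compat} gives
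\begin{equation}\label{match}
|v_{z'}(y)-v_z(y+q)|\lesssim e^{-\rho_*\lambda},\qquad|y|\le\rho_*/4.
\end{equation}

For $L\ge\rho^{-2}$, Lemma \ref{paths} assigns to each cell at most $\rho^{-7}$ arcs of length $2/L$, called \emph{$L$-exceptional}. Every other direction has a \emph{corridor}. This is a sequence of at most $L^4$ adjacent cells ending at a cell containing $x_*$, whose developed barycenters lie within $2L$ of the first one and within $2\rho$ of the line through it in that direction.

Consider the holonomy angles, taken in $(-\pi,\pi]$, of closed sequences of at most $M$ adjacent cells. They have the form $\sum_{i=0}^lh_i\vartheta_i$, with fixed real numbers $\vartheta_i$ and integers $|h_i|\le CM$. We claim that one of the numbers $L=L_j=M^{(l+3)101^j}$, $0\le j\le l+1$, has the following property:
\begin{equation}\label{gap}
\text{none of these angles has modulus in }(L^{-100},\,2M/L].
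\end{equation}
Otherwise, choose an offending angle $\tau_j$ for each $j$. The $l+2$ coefficient vectors in $\mathbb Z^{l+1}$ are dependent, so Cramer's rule gives a nontrivial relation $\sum k_j\tau_j=0$ with integers $|k_j|\le CM^{l+1}$. At the first $j$ with $k_j\ne0$ we get $L_j^{-100}<|\tau_j|\le CM^{l+2}L_j^{-101}$, which is false.

Fix $L$ satisfying \eqref{gap}, and set
\[
s=L^{-2},\qquad K=\lfloor\lambda L^{-3}\rfloor,\qquad b=L^{-6},\qquad a=L^{-15},\qquad\eta=L^{-80}.
\]

\smallskip
\noindent\emph{Step 2: localization in direction.}
At some point $|u|\ge c$. Multiply the corresponding $v_z$ by $G_{1/L,r}$ centered there. By \eqref{ell}, the product has norm $\gtrsim1$. By Lemma \ref{gauss}, most of its Fourier mass lies at frequencies between $\lambda/2$ and $2\lambda$. Hence there are $\xi_0\in[1/2,2]$ and a frame $z^0$ such that the solutions
\[
U_z(y)=\mathcal F_{1/L,r}v_z\big(y,(\xi_0,0)\big)
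\]
satisfy
\begin{equation}\label{bright}
\sup_{B(0,\rho)}|U_{z^0}|\gtrsim1.
\end{equation}
They are all $\lesssim1$, and they satisfy \eqref{match} on $B(0,\rho_*/8)$.

Call $z$ \emph{active} if its vector lies in an $L$-exceptional arc and its cell does not contain $x_*$. Then
\begin{equation}\label{inactive}
|U_z|\le e^{-2s\lambda}\quad\text{on }B(0,\rho_*/10)\qquad\text{if $z$ is inactive.}
\end{equation}
This follows from Lemma \ref{small} if the cell contains $x_*$. Otherwise apply Lemma \ref{transport} along a corridor, with the line through $y$ parallel to the first axis; it gives the bound $\lesssim e^{-70\rho^2\lambda/L}$. In particular $z^0$ is active.

Let $\mathcal C$ be the set of chains of active frames starting at $z^0$. Write $|\cc|$ for the number of steps of $\cc\in\mathcal C$ and $z(\cc)$ for its last frame. Let $\mathcal C_0$ consist of the chains with $|\cc|\le1/\eta$. Its cardinality is at most $4^{1/\eta}\lesssim1$.

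We claim that the last frames of chains in $\mathcal C_0$ fall into at most $M$ classes, each lying in one cell and having angular diameter at most $a$. Label each active frame by its cell and an $L$-exceptional arc containing it. There are at most $M$ labels. For consecutive active frames, the midpoints of the two arcs differ by at most $2/L$ after parallel transport. A simple cycle of labels thus has holonomy at most $2M/L$, hence at most $L^{-100}$ by \eqref{gap}. Two chains of $\mathcal C_0$ with the same last label form a closed walk, which decomposes into at most $2/\eta$ simple cycles. Their last vectors therefore differ by at most $2L^{-20}\le a$.

It follows that there is a nonempty set $E\subset[-1,1]$, with $\#E\le M^2\le L$, having the following property. If $\cc\in\mathcal C_0$ and the unit vector $e=(e_1,e_2)$, written in the frame $z(\cc)$, lies in a $(1/a)$-exceptional arc of its cell, then
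\begin{equation}\label{Eset}
\dist(e_2,E)\le2a.
\end{equation}

\smallskip
\noindent\emph{Step 3: a Hilbert seminorm on polynomials.}
Let $P(t)$ be a polynomial of degree at most $K$, and let $|P|$ be the sum of the moduli of its coefficients. We denote by $\mathcal R(P)$ any quantity bounded by $e^{-(1-o(1))s\lambda}|P|$, where $o(1)\to0$ uniformly as $\alpha\to0$. This notation absorbs the factors $C^K$, $b^{-2K}$ and $e^{Cb\lambda}$.

Recall that $D=-i\lambda^{-1}\partial_{y_2}$. By \eqref{ell}, on $B(0,\rho_*/20)$ the solutions $P(D)U_z$ are $\lesssim C^K|P|$, match along chains up to $\mathcal R(P)$, and are $\mathcal R(P)$ for inactive $z$. For $\cc\in\mathcal C$ put
\[
f_\cc=e^{-\eta\lambda|\cc|}P(D)U_{z(\cc)},\qquad m(P)=\sup_{\cc\in\mathcal C}\ \sup_{B(0,2r)}|f_\cc|,
\]
\[
g(P)=(G_{a,r}f_\cc)_{\cc\in\mathcal C_0}\in\bigoplus_{\mathcal C_0}L^2(\R^2;\mathcal H),\qquad\|P\|=\|g(P)\|.
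\]
The operator $D$ is self-adjoint on this direct sum. We have
\begin{equation}\label{equiv}
\|P\|\lesssim m(P)\lesssim e^{a\rho^2\lambda}\|P\|+\mathcal R(P).
\end{equation}
Only the second inequality needs proof. For almost every $y\in B(0,2r)$, the geodesic from the barycenter with initial vector $y$ crosses boundedly many cells, and so extends $\cc$ to a chain $\cc'$. If $\cc'$ contains an inactive frame, or if $|\cc'|>1/\eta$, then $f_\cc(y)=\mathcal R(P)$. Otherwise
$|f_\cc(y)|\le e^{C\eta\lambda}\sup_{B(0,\rho)}|f_{\cc'}|+\mathcal R(P)$,
and the first inequality in \eqref{ell} applies.

\begin{lemma}\label{spec}
For $\deg P<K$,
\[
\|Dg(P)-g(tP)\|+\|\dist(D,E)g(P)\|\le Ca\|P\|+\mathcal R(P).
\]
\end{lemma}

\begin{proof}
Lemma \ref{gauss} and \eqref{equiv} give this bound for the first term, and also for $\|(1+\lambda^{-2}\Delta)g(P)\|$. For the second term we use Plancherel's theorem, with Fourier variable $\lambda\xi$. If $|\xi|\notin[1/2,2]$, or if the direction of $\xi$ is $(1/a)$-exceptional, then by \eqref{Eset}
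\[
\dist(\xi_2,E)\le Ca+C\big||\xi|^2-1\big|.
\]
These frequencies therefore satisfy the required bound.

For any other $\xi$, extend $\cc$ along a corridor for the direction of $\xi$, up to the first inactive frame. This takes at most $a^{-4}$ steps, so the weight changes by a factor of at most $e^{L^{-20}\lambda}\le e^{a\rho^2\lambda}$. Lemma \ref{transport} and \eqref{equiv} give
\[
|\mathcal F_{a,r}f_\cc(0,\xi)|\lesssim e^{-69a\rho^2\lambda}m(P)+\mathcal R(P)\lesssim e^{-68a\rho^2\lambda}\|P\|+\mathcal R(P).
\]
Integrating in $\xi$ and summing over $\mathcal C_0$ finishes the proof.
\end{proof}

\smallskip
\noindent\emph{Step 4: propagation of smallness.}

\begin{lemma}\label{lower}
Let $R(t)=\prod_{j=1}^k(t-\theta_j)$, where each $\theta_j\in\mathbb C$ is within $b^2$ of $[-1,1]$, and let $\deg(QR)\le K$. Then
\[
\|Q\|\le e^{Cb\lambda}b^{-2k}\|QR\|+\mathcal R(Q).
\]
\end{lemma}

\begin{proof}
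Assume $k\ge1$. In a frame $z$, put
\[
f_j=b^{-2j}(D-\theta_1)\cdots(D-\theta_j)Q(D)U_z,\qquad0\le j\le k.
\]
For $j<k$ we have $Df_j=\theta_{j+1}f_j+b^2f_{j+1}$ and $\lambda^{-2}\partial_1^2f_j=(D^2-\lambda^{-2}\Lambda^2)f_j$. Let $t_j$ be the point of $[-1,1]$ nearest to $\theta_{j+1}$, and set
\[
\omega_j=(1-t_j^2+b^2)^{1/2}\in[b,2],\qquad W_j=(\omega_jf_j,\ \lambda^{-1}\partial_1f_j),\qquad W=(W_j)_{j<k}.
\]
Then
\[
\lambda^{-1}\partial_1W_j=\begin{pmatrix}0&\omega_j\\-\omega_j&0\end{pmatrix}W_j+R_j^1,\qquad\lambda^{-1}\partial_2W_j=it_jW_j+R_j^2.
\]
Since $\eps\le b^2$, the remainders are at most $Cb^2$ times the sum of the norms of $f_j$, $f_{j+1}$, $Df_{j+1}$, $\lambda^{-1}\partial_1f_j$ and $\lambda^{-1}\partial_1f_{j+1}$. The principal terms are skew-adjoint, and $|f_j|\le|W_j|/b$. Consequently
\[
\big|\nabla|W|\big|\le Cb\lambda|W|+C\lambda|f_k|+C|\nabla f_k|.
\]

Extend any $\cc\in\mathcal C_0$ towards $x_*$ by $O(1/\rho)$ steps, stopping at the first inactive frame. There $W=\mathcal R(Q)$, and the jumps of $W$ between consecutive frames are $\mathcal R(Q)$ as well. Apply Gronwall's inequality along the path of bounded length that joins $y\in B(0,r)$ to the successive barycenters. Using \eqref{ell} for $\nabla f_k$, we obtain
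\[
e^{-\eta\lambda|\cc|}|Q(D)U_{z(\cc)}(y)|\lesssim e^{Cb\lambda+C\eta\lambda/\rho}\,b^{-2k}m(QR)+\mathcal R(Q).
\]
The lemma now follows from \eqref{equiv}.
\end{proof}

We deduce that the seminorm is a norm, and more precisely that
\begin{equation}\label{nondeg}
\|P\|\ge e^{-s\lambda/2}|P|\qquad\text{for }\deg P\le K.
\end{equation}
We may take $P$ monic. Let $R$ be the monic factor of $P$, of degree $k$, formed by its zeros within $b^2$ of $[-1,1]$. By \eqref{bright} and \eqref{equiv}, $\|1\|\ge e^{-b\lambda}$. Lemma \ref{lower} with $Q=1$ then gives
$\|R\|\ge e^{-Cb\lambda}(b^2/4)^k|R|$.

For any other zero $\theta$ we have $\dist(\theta,E)\ge b^2(1+|\theta|)/3$. Moreover Lemma \ref{spec} gives, for $\deg Q<K$,
\begin{equation}\label{coer}
\|(t-\theta)Q\|\ge\big(\dist(\theta,E)-Ca\big)\|Q\|-\mathcal R(Q),\qquad\theta\in\mathbb C.
\end{equation}
As long as the ratio $\|Q\|/|Q|$ exceeds $e^{-s\lambda/2}$, inserting one of the remaining factors therefore multiplies it by at least $b^2/4$. Since $e^{-Cb\lambda}(b^2/4)^K\ge e^{-s\lambda/2}$, induction proves \eqref{nondeg}.

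From now on, the terms $\mathcal R$ in Lemmas \ref{spec} and \ref{lower} and in \eqref{coer} can be absorbed by increasing $C$.

\smallskip
\noindent\emph{Step 5: isolation of one direction.}
Let $V$ be the Hilbert space of polynomials of degree less than $K$, and let $V'$ be the hyperplane of those of degree less than $K-1$. Let $Z_0$ be the compression of $D$ to $g(V)\simeq V$; it is self-adjoint. Define $Z$ to be multiplication by $t$ on $V'$, and $Z_0$ on the orthogonal complement of $V'$. By Lemma \ref{spec}, $\|Z-Z_0\|\le C_1a$ for some constant $C_1>0$.

Suppose that an interval $[\theta-h,\theta+h]$ contains two eigenvalues of $Z_0$, counted with multiplicity. The span of their eigenvectors contains a nonzero $Q\in V'$, and $\|(t-\theta)Q\|\le(h+C_1a)\|Q\|$. By \eqref{coer}, the interval comes within $Ca$ of $E$. Hence all but at most $\#E+1$ eigenvalues of $Z_0$ lie within $Ca$ of $E$.

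The open $2C_1a$-neighborhood in $\mathbb C$ of the spectrum of $Z_0$ therefore has at most $CL$ components, each of diameter at most $CLa$. One of them, $\mathcal O$, contains $k+1$ eigenvalues, where
\[
k\ge\frac K{CL}-1\ge\lambda L^{-5}.
\]
Since $k>\#E+1$, all of $\mathcal O$ lies within $CLa\le b^2/3$ of some $\theta\in E$.

On $\partial\mathcal O$, the resolvents of $Z_0+\tau(Z-Z_0)$, $0\le\tau\le1$, are bounded by $(C_1a)^{-1}$. So $Z$ also has exactly $k+1$ eigenvalues in $\mathcal O$. Let $Q$ be the monic polynomial whose zeros are the other eigenvalues of $Z$, with their algebraic multiplicities. Its degree is $K-k-1$. Thus $Q=Q(Z)1$ belongs to the range of the Riesz projection of $Z$ for $\mathcal O$, and $(t-\theta)^kQ=(Z-\theta)^kQ$. The contour $\partial\mathcal O$ has length at most $CKa$, so Cauchy's formula gives
\[
\|(t-\theta)^kQ\|\le CK(b^2/3)^k\|Q\|.
\]
Combining this with Lemma \ref{lower}, we find
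\[
1\le CK\exp\big(C\lambda L^{-6}-\lambda L^{-5}\big).
\]
This is false for small $\alpha$. All the exponents used depend only on $n$, and Theorem \ref{packet} is proved. \qed

\section{Resolvent estimates, energy decay, and the wave equation in a square}\label{sec4}

In the next two statements, $\Omega$ is any polygon and $\kappa$ is the exponent of Theorem \ref{main}.

\begin{corollary}\label{resolvent}
For every interior or boundary observation $C_0$, there is $C>0$ such that
\[
\|v\|_H\le Ce^{C\lambda^{1-\kappa}}\big(\|C_0v\|_Y+\|(A_0-\lambda^2)v\|_H\big),\qquad\lambda\ge1,\ v\in D(A_0).
\]
In particular $\|C_0\phi_k\|_Y\ge c\,e^{-C\lambda_k^{1-\kappa}}$ for all $k$.
\end{corollary}

\begin{proof}
Put $f=(A_0-\lambda^2)v$. We may assume $\|f\|_H<\|v\|_H$. Then $z_0=(v,i\lambda v)$ has frequency at most $C\lambda$. For the corresponding solution of \eqref{wave}, Duhamel's formula and one integration by parts give
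\[
\|A_0(u(t)-e^{i\lambda t}v)\|_H\le(2+\lambda t)\|f\|_H.
\]
Apply \eqref{obs} with $T=\max(T_0,C\lambda)$. The bound for $\phi_k$ follows in the same way, with $f=0$.
\end{proof}

For arbitrary damping regions in smooth geometries, the general decay rate is $1/\log t$ \cite{Le2}. Polygons do better by a power.

\begin{corollary}
Let $q\in L^\infty(\Omega)$ be nonnegative, and bounded below by a positive constant on some nonempty open set. Every solution of $\ddot u+A_0u+q\dot u=0$ with initial state $z_0\in D(A)$ satisfies
\[
\|(u(t),\dot u(t))\|_X\le\frac C{(\log t)^{1/(1-\kappa)}}\,\|Az_0\|_X,\qquad t\ge2.
\]
\end{corollary}

\begin{proof}
If $(A_0-\lambda^2+i\lambda q)v=f$ with $\lambda$ real, then $|\lambda|\int q|v|^2\le\|f\|_H\|v\|_H$. Corollary \ref{resolvent} and Young's inequality give $\|v\|_H\le Ce^{C|\lambda|^{1-\kappa}}\|f\|_H$ for $|\lambda|\ge1$. The generator $\mathcal A$ of the damped contraction semigroup has compact resolvent and no imaginary eigenvalue. Hence
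$\|(i\lambda-\mathcal A)^{-1}\|\le M(|\lambda|):=Ce^{C|\lambda|^{1-\kappa}}$ for all real $\lambda$.

The theorem of Batty and Duyckaerts \cite{BD} now gives $\|e^{t\mathcal A}\mathcal A^{-1}\|\le C/M_{\log}^{-1}(t/C)$ for large $t$, where $M_{\log}(\lambda)=M(\lambda)\big(\log(1+M(\lambda))+\log(1+\lambda)\big)$. This is the stated rate.
\end{proof}

We end with the configuration of \cite{CT}, a square observed on one side.

\begin{proposition}\label{square}
Let $\Omega=(0,\pi)^2$ and $\Gamma\subset(0,\pi)\times\{0\}$. For every integer $m\ge1$ and every $T\in[1,m]$, there is a nonzero $z_0\in D(A)$ with $m\le\lambda_{|A|}(z_0)\le Cm$ and
\[
\int_0^T\|C_0u(t)\|_Y^2\,dt\le Cm^5e^{-cm/T}\|z_0\|_X^2.
\]
Thus \eqref{obs} fails for every $\kappa>1$.
\end{proposition}

\begin{proof}
Define
\[
W(t,y)=\int_\R e^{iy\xi+it\sqrt{m^2+\xi^2}-T\xi^2/m}\,d\xi,\qquad u=\sin(mx)\sum_{j\in\mathbb Z}(-1)^jW\big(t,y-\tfrac\pi2-j\pi\big).
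\]
By Poisson summation, $u$ is a Dirichlet solution. Its modes are $\sin(mx)\sin(ky)$ with $k$ odd, and their amplitudes are proportional to $e^{-Tk^2/m}$. This gives $\|z_0\|_X\ge c$ and the bounds on the frequency.

For $|y|\ge\pi/2$ and $0\le t\le T$, shift the contour by $ih\operatorname{sign}y$, where $h=m/(6T)$. The imaginary part of the square root is then at most $2|\xi|h/m$ in modulus. So the real part of the exponent is at most $-|y|h/2-T\xi^2/(2m)$, and $|\partial_yW|\le Cm^2e^{-|y|h/2}$. Summing over $j$ at $y=0$ proves the estimate.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{small}}
For interior observation, the lemma follows from \eqref{ell}. For boundary observation, take coordinates centered at $x_*$ with $\Gamma\subset\{y_2=0\}$, and put $g=\partial_2u(\cdot,0)$. By \eqref{ell}, $g$ extends holomorphically to a fixed disc, with $|g(\zeta)|\lesssim e^{C\lambda|\zeta|}$. Interpolating between $\|g\|_{L^2}$ and $\|g'\|_{L^2}$ gives $|g|\lesssim e^{-\alpha\lambda/2}$ on a real interval around $0$.

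The two constants theorem in the disc of radius $\alpha^{3/2}$ yields $|g|\le e^{-c\alpha\lambda}$ on the disc of half that radius. Hence $|g^{(j)}(0)|\le\lambda^je^{-c\alpha\lambda}$ for $j\le j_0=\lfloor\alpha^{3/2}\lambda/2\rfloor$. By the equation and the boundary condition, every derivative of $u$ at $0$ of order $j\le j_0$ is at most $(C\lambda)^je^{-c\alpha\lambda}$. Taylor's formula and \eqref{ell} then give, on $B(0,\alpha^2)$,
\[
|u|\lesssim e^{C\alpha^2\lambda-c\alpha\lambda}+(C\alpha^{1/2})^{j_0}\le e^{-\alpha^2\lambda}.\qed
\]

\subsection{Proof of Lemma \ref{transport}}
Take $q_0=0$ and write $q_i=t_i\xi$, so that $|t_i|\le2L$. The free Gaussian
$\varphi_t=e^{-it\Delta/(2\lambda)}\big(e^{-a\lambda|y|^2/2-i\lambda\xi\cdot y}\big)$
satisfies
\[
|\varphi_t(y)|\le\exp\Big(-\frac{a\lambda|y-t\xi|^2}{2(1+a^2t^2)}\Big).
\]
For $t$ between $t_i$ and $t_{i+1}$, put
\[
\Phi_i(t)=e^{-it\Lambda^2/(2\lambda)}\int\chi\big((y-t\xi)/r\big)\varphi_t(y)v_i(y)\,dy.
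\]
The operator in front has norm at most $e^{3L\eps\lambda}\lesssim1$. After integration by parts, every term of $\Phi_i'$ contains a derivative of the cutoff, and so is supported in $|y-t\xi|\ge r/2$. By \eqref{ell},
\[
|\Phi_i'|\lesssim M\exp\Big(-\frac{ar^2\lambda}{8(1+4a^2L^2)}\Big).
\]
Also $|\Phi_i(t_i)-\Phi_{i-1}(t_i)|\lesssim\gamma$, with $\Phi_m=0$. Summing these bounds estimates $\Phi_0(0)=\mathcal F_{a,r}v_0(0,\xi)$. \qed

\subsection{Proof of Lemma \ref{gauss}}
The terms in which $\chi$ is differentiated contribute to $R$. Modulo these terms,
\[
Dg-G_{a,r}Dv=iay_2g,\qquad\Delta g=-\Lambda^2g-2a\lambda\,y\cdot\nabla g-(a^2\lambda^2|y|^2+2a\lambda)g.
\]
Since $\eps\le a$, the second identity bounds $\|(1+\lambda^{-2}\Delta)g\|$ by $Ca(\|g\|+\lambda^{-1}\|\nabla g\|)+R$. To conclude, use $\lambda^{-1}\|\nabla g\|\le\|g\|+\|(1+\lambda^{-2}\Delta)g\|$ and absorb the last term. \qed

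\subsection{Proof of Lemma \ref{hardy}}
We use the following facts for $\nu\ge1/2$; see \cite[Chapter 10]{DLMF}. First,
\[
J_\nu(\nu x)\ge x^\nu J_\nu(\nu)\ge cx^\nu\nu^{-1/3}\quad(0<x\le1),\qquad|J_\nu(w)|\le\Big(\frac{e|w|}{2\nu}\Big)^\nu e^{|\Im w|}.
\]
Next, $|J_\nu|\le1$ on the real axis, so the Phragm\'en--Lindel\"of principle gives $|J_\nu(w)|\le e^{|\Im w|}$. Finally, Schl\"afli's integral gives $|\partial_\nu J_\nu(x)|\le C$ for $x>0$.

\smallskip
\noindent\emph{Step 1: continuation in the radius.}
Let $\beta$ be the cone angle at $p$, and let $\nu$ range over the positive multiples of $2\pi/\beta$, so that $\nu>1/2$. Measuring $\theta$ from a side, we have
\[
\phi_k=\sum_\nu c_{k,\nu}J_\nu(\lambda_kt)(e^{i\nu\theta}-e^{-i\nu\theta}),\qquad|c_{k,\nu}J_\nu(\lambda_kt)|\le C\lambda_k\quad(t\le1000).
\]
If $\nu\le1000\lambda_k$, the choice $t=\nu/\lambda_k$ gives $|c_{k,\nu}|\le C\lambda_k^2$. For larger $\nu$, the choice $t=1000$ gives $|c_{k,\nu}J_\nu(\lambda_k\zeta)|\le C\lambda_ke^{-\nu}$ for $|\zeta|\le50$. Put $c_\nu=\sum_kc_{k,\nu}h_k$. The series
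\[
V(\zeta,\theta)=\sum_\nu J_\nu(\Lambda\zeta)c_\nu(e^{i\nu\theta}-e^{-i\nu\theta})
\]
then converges absolutely and continues $u$ to $\{|\zeta|<50\}\setminus(-\infty,0]$, with $|V|\lesssim e^{\lambda|\Im\zeta|}$.

\smallskip
\noindent\emph{Step 2: use of the hypothesis.}
Let $x=(t,\theta)$ be as in the statement, and let $v$ be $u$ in a flat chart of radius $6$ centered at $x$, on the universal cover of the cone. Let $\psi$ be a cutoff equal to $1$ on $B(0,4)$ and supported in $B(0,5)$. With $\tau=1/(2\lambda)$, Duhamel's formula reads
\[
\psi v=e^{\tau\Lambda^2}e^{\tau\Delta}(\psi v)-\int_0^\tau e^{\tau'\Lambda^2}e^{\tau'\Delta}[\Delta,\psi]v\,d\tau'.
\]
Evaluate it at $\zeta e_x$ and continue it, using the heat kernel, to $|\zeta|<3/2$. At $\zeta=\mp i$ the integral is $\lesssim1$, because the commutator is supported in $|y|\ge4$. The first term is
$\lesssim e^\lambda\big(|\mathcal F_{1,r}v(0,\pm e_x)|+e^{-r^2\lambda/8}\big)$.
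Therefore $|V(t\pm i,\theta)|\lesssim e^{(1-\sigma)\lambda}$ for $10\le t\le11$.

Apply the two constants theorem to $e^{\pm i\lambda\zeta}V$ in the upper and lower half-discs, slit along these segments. It gives
\begin{equation}\label{imag}
|V(\pm i,\theta)|\lesssim e^{(1-c\sigma)\lambda},\qquad\theta\in I\cup(I+\pi).
\end{equation}

\smallskip
\noindent\emph{Step 3: a function in the Hardy space.}
Since $J_\nu(\pm iw)=e^{\pm i\pi\nu/2}I_\nu(w)$, all negative angular frequencies cancel in the difference
\[
V(i,\theta+\pi)-V(-i,\theta)=\sum_\nu e^{-i\pi\nu/2}(e^{2\pi i\nu}-1)I_\nu(\Lambda)c_\nu e^{i\nu\theta}.
\]
This periodic function is thus holomorphic in $\Im\theta>0$, where it is $\lesssim e^\lambda$. On $I$ it satisfies the bound \eqref{imag}. The periodic copies of $I$ have harmonic measure at least $c\sigma$ from every point of the line $\Im\theta=1$. Taking Fourier coefficients on that line, we obtain
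\[
|(e^{2\pi i\nu}-1)I_\nu(\Lambda)c_\nu|\lesssim e^{\nu+(1-c\sigma^2)\lambda}.
\]

We now invert $I_\nu(\Lambda)$ for $\nu\le\lambda/2$. The zeros of $J_\nu$ are real, so its product formula gives $|I_\nu(w)|\ge I_\nu(x)$ when $|w-\lambda|\le2\eps\lambda$, where $x=(\Re w^2)^{1/2}\ge(1-3\eps)\lambda$. The term of index $\lfloor x/2\rfloor$ in the power series gives $I_\nu(x)\ge cx^{-C}e^{x-\nu}$. By Cauchy's formula, $\|I_\nu(\Lambda)^{-1}\|\lesssim e^{\nu-\lambda}$. With $\rho=\sigma^3$, we conclude that
\begin{equation}\label{coef}
|(e^{2\pi i\nu}-1)c_\nu|\le e^{-2\rho\lambda}\qquad\text{for }\nu\le10\rho\lambda.
\end{equation}

\smallskip
\noindent\emph{Step 4: the planar solution.}
Let $t<\rho$. By the bounds of Step 1, the terms of $V(t,\theta)$ with $\nu>10\rho\lambda$ sum to $\lesssim e^{-\rho\lambda}$. By \eqref{coef}, so do the other terms with $\dist(\nu,\mathbb Z)\ge e^{-\rho\lambda}$.

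In each remaining term, let $m$ be the integer nearest to $\nu$. Replace $J_\nu(\Lambda t)e^{\pm i\nu\theta}$ by $J_m(\Lambda t)e^{\pm im\theta}e^{\pm i(\nu-m)\theta_0}$. For $|\theta-\theta_0|\le4\pi$, the total change is $\lesssim e^{-\rho\lambda}$. The resulting finite sum is a solution in the whole plane, so $p$ is $\rho$-removable. \qed

\begin{thebibliography}{99}
\bibitem{Al} B. Allibert, Contr\^ole analytique de l'\'equation des ondes et de l'\'equation de Schr\"odinger sur des surfaces de r\'evolution, Comm. Partial Differential Equations 23 (1998), 1493--1556.
\bibitem{AT} K. Ammari and F. Triki, On weak observability for evolution systems with skew-adjoint generators, SIAM J. Math. Anal. 52 (2020), 1884--1902.
\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992), 1024--1065.
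\bibitem{BD} C. J. K. Batty and T. Duyckaerts, Non-uniform stability for bounded semi-groups on Banach spaces, J. Evol. Equ. 8 (2008), 765--780.
\bibitem{CGM} M. Ceki\'c, B. Georgiev and M. Mukherjee, Polyhedral billiards, eigenfunction concentration and almost periodic control, Comm. Math. Phys. 377 (2020), 2451--2487.
\bibitem{CT} N. Charaf and F. Triki, Weak observability characterization for abstract wave equations, arXiv:2607.11202.
\bibitem{ChT} J. Cheeger and M. Taylor, On the diffraction of waves by conical singularities I, Comm. Pure Appl. Math. 35 (1982), 275--331.
\bibitem{FM} G. Forni and N. Moll, Cohomological equation for geodesic flows on flat surfaces, arXiv:2510.18128.
\bibitem{GLPS} F. Golse, P.-L. Lions, B. Perthame and R. Sentis, Regularity of the moments of the solution of a transport equation, J. Funct. Anal. 76 (1988), 110--125.
\bibitem{GK} V. Guillemin and D. Kazhdan, Some inverse spectral results for negatively curved 2-manifolds, Topology 19 (1980), 301--312.
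\bibitem{HHM} A. Hassell, L. Hillairet and J. Marzuola, Eigenfunction concentration for polygonal billiards, Comm. Partial Differential Equations 34 (2009), 475--485.
\bibitem{LL} C. Laurent and M. L\'eautaud, Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves, J. Eur. Math. Soc. 21 (2019), 957--1069.
\bibitem{Le1} G. Lebeau, Contr\^ole analytique I: estimations a priori, Duke Math. J. 68 (1992), 1--30.
\bibitem{Le2} G. Lebeau, \'Equation des ondes amorties, in: Algebraic and Geometric Methods in Mathematical Physics, Kluwer, 1996, 73--109.
\bibitem{MR} J. Marklof and Z. Rudnick, Almost all eigenfunctions of a rational polygon are uniformly distributed, J. Spectr. Theory 2 (2012), 107--113.
\bibitem{DLMF} F. W. J. Olver et al. (eds.), NIST Handbook of Mathematical Functions, Cambridge University Press, 2010.
\bibitem{O} OpenAI, Ergodicity of triangular billiards with an irrational angle, preprint, 2026, github.com/openai/math.
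\bibitem{QD} W. Qu and Z. Duan, Observability and controllability for the Schr\"odinger equation on polyhedra, arXiv:2609.10096.
\end{thebibliography}

\end{document}
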